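# MRF Energy Minimization with Complexity Governed by the True Smoothing Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear programming relaxation of energy minimization for pairwise Markov Random Fields. Smoothing its dual at temperature $\rho$ often lowers the optimal value much less than the worst-case bound predicts, and adaptive smoothing methods try to exploit this. However, even with an ideally chosen temperature, the known iteration bounds grow polynomially with the size of the model.

We show that this dependence can be removed. If smoothing a chain decomposition at temperature $\rho$ lowers the dual optimum by at most $\varepsilon$, then feasible primal and dual solutions with duality gap $\varepsilon$ can be computed in $\tilde O(1+w/\rho)$ linear-time passes, where $w$ is the range of the pairwise potentials. The graph and the finite potentials are arbitrary. The algorithm diminishes a polyhedral smoothing according to the duality gap and needs to know neither $\rho$ nor the decomposition.

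## 1 INTRODUCTION

Our subject is the local polytope relaxation

$$E^*=\min_{\mu\in\mathcal L(\mathcal G)}E(\mu),\qquad E(\mu)=\langle\theta,\mu\rangle, \tag{1}$$

of energy minimization on a graph $\mathcal G=(\mathcal V,\mathcal E)$. The notation is given in Section 2.

A standard way to solve (1) is to split the graph into chains and to replace the resulting dual $U$ by its log-sum-exp approximation $\tilde U_\rho$ [11, 4, 15]. A higher temperature $\rho$ makes optimization easier. The price is the *true smoothing gap*

$$\Delta^*(\rho)=\max_\lambda U(\lambda)-\sup_\lambda\tilde U_\rho(\lambda). \tag{2}$$

Savchynskyy, Schmidt, Kappes and Schnörr [17] compare two ways of keeping this price below a target precision $\varepsilon$.

(i) **Worst-case** selection uses the bound $\Delta^*(\rho)\le 2\rho\log|\mathcal X|$, valid for a grid with labeling space $\mathcal X$. It makes $\rho$ inversely proportional to the number of nodes.

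(ii) **Adaptive** selection estimates the gap on the instance at hand and often permits a much higher temperature.

To tune $\rho$ they take as a hypothesis that the cost of optimization is $O(1/\rho)$. This suggests a question. *Can precision $\Delta^*(\rho)$ always be reached at a cost of about $1/\rho$ passes over the model, however large the model is?*

The known analyses do not give this. Rates for smoothed gradient and message passing methods [4, 15, 10, 7] use the worst-case gap. To our knowledge, the best general guarantee for methods with nearly linear iterations is $\tilde O(|\mathcal E|w/\varepsilon)$ passes, cf. [11, 19]. Inserting the ideal temperature into the analysis of an accelerated method gives at best order $w\sqrt{|\mathcal V|/(\rho\varepsilon)}$ on a grid, because the distance to the dual optimum still grows with the model. Other instance-dependent results involve the energy gap between vertices together with a polynomial in the model size [8], or a Hoffman constant [2].

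We answer the question affirmatively, using a different inner solver than the S-TRWS algorithm of [17]. A small true gap forces most pairwise marginals of near-optimal solutions to concentrate on matchings. We therefore maintain a dual point whose nearly tight constraints form a matching on every edge. Restricted to these constraints, a reparametrization is a flow in an undirected network, so their violations can be repaired globally in nearly linear time. All other constraints have enough slack to absorb errors.

The closest earlier work concerns undirected maximum flow [18, 5, 19], which corresponds to two labels and Potts potentials. From it we take congestion approximators and Sherman's area-convex regularizer. In that setting the network is the input. Here it has to be discovered, and it changes during optimization. Steering the smoothing by the duality gap is the idea of [17], and our primal estimates extend those of [15, 16].

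**Contribution.** There are three results.

1. We introduce the *ambiguity* of a relaxed labeling and bound it by the true smoothing gap.
2. We give a procedure that divides the duality gap by four, up to an additive term proportional to the ambiguity.
3. We obtain an algorithm that certifies precision $\varepsilon$ in $\tilde O(1+\Xi_\varepsilon/\varepsilon)$ passes, where $\Xi_\varepsilon$ is the largest ambiguity of an $\varepsilon$-optimal solution. Up to logarithms this never exceeds the worst-case guarantee above, and it is $\tilde O(1+w/\rho)$ whenever $\Delta^*(\rho)\le\varepsilon$.

**Paper Organization.** Section 2 introduces the notions and tools. Section 3 shows how to improve a pair of bounds, and Section 4 gives the smoothing schedule and the main theorem. Sections 5 and 6 contain examples and conclusions.

## 2 PRELIMINARIES

Each node $v$ has a finite label set $\mathcal X_v$. Nodes and edges are called *factors* and indexed by $i\in\mathcal F=\mathcal V\cup\mathcal E$. A vector such as $\theta$ consists of real tables $\theta_v(a)$ and $\theta_e(a,b)$. Its coordinates are called *entries*, and $N$ is their total number. A *line* is a row or a column of an edge table.

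For $v\in e$ we write $z_{e\to v}$ for the marginal of a table $z_e$ on $v$. The local polytope $\mathcal L(\mathcal G)$ consists of all families of probability tables with $\mu_{e\to v}=\mu_v$.

We assume $\mathcal E\ne\emptyset$, fix positive weights $w_e\ge\max\theta_e-\min\theta_e$, and put $w=\max_e w_e$. Arithmetic operations and exponentials have unit cost. A *pass* is $O(N)$ operations, the cost of one evaluation of $\tilde U_\rho$. The symbol $\tilde O$ hides factors polylogarithmic in $N$ and in the ratio of the largest to the smallest of the numbers $w_e,\varepsilon$.

**Smoothed Dual Objective.** A *chain decomposition* is a family of edge-disjoint paths covering all nodes and edges. The dual variable $\lambda$ distributes each $\theta_v$ among the chains containing $v$. If $E_c^\lambda$ is the resulting energy of chain $c$, then

$$U(\lambda)=\sum_c\min_xE^\lambda_c(x),\qquad \tilde U_\rho(\lambda)=-\rho\sum_c\log\sum_x e^{-E_c^\lambda(x)/\rho},$$

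and $\max U=E^*$. The rows and columns of a grid give the functions of [17].

On each chain, $\mu\in\mathcal L(\mathcal G)$ defines a Markov distribution. Let $H(\mu)$ be the sum of their entropies. Gibbs' inequality, applied chain by chain, gives

$$\tilde U_\rho(\lambda)\le E(\mu)-\rho H(\mu). \tag{3}$$

**Ambiguity.** A *matching* is a set of entries of an edge table with at most one entry in each line. Define

$$\xi(\mu_e)=1-\max_{M\text{ matching}}\mu_e(M),\qquad \Xi(\mu)=\sum_e w_e\,\xi(\mu_e),$$

$$\Xi_\varepsilon=\max\{\Xi(\mu):\mu\in\mathcal L(\mathcal G),\ E(\mu)\le E^*+\varepsilon\}.$$

Clearly $\Xi_\varepsilon\le\sum_e w_e$. The function $\Xi$ is concave and nonnegative. Mixing $\mu$ with an optimal solution therefore shows that

$$E(\mu)\le E^*+g\ \text{ and }\ g\ge\varepsilon\quad\Longrightarrow\quad\Xi(\mu)\le g\,\Xi_\varepsilon/\varepsilon. \tag{4}$$

**Lemma 1** *If $\Delta^*(\rho)\le\varepsilon$ for some chain decomposition, then $\Xi_\varepsilon/\varepsilon\le4w/\rho$.*

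**Proof.** Mark one largest entry in each row of $\mu_{uv}$ and one in each column. The entries marked twice form a matching. For any distribution $p$, the quantity $1-\max p\le-\log\max p$ is at most its entropy. Hence the mass outside the row marks is at most the conditional entropy $H(x_v|x_u)$, and likewise for columns. Thus

$$\xi(\mu_{uv})\le H(x_v|x_u)+H(x_u|x_v).$$

Applying the chain rule in both directions along each chain gives $\Xi(\mu)\le2wH(\mu)$. If $\mu$ is $\varepsilon$-optimal, then (3) gives $\rho H(\mu)\le\varepsilon+\Delta^*(\rho)\le2\varepsilon$. □

**Separated Certificates.** For messages $f_{e,v}(a)$ and constants $h_i$, let $D(f,h)$ be the vector with entries

$$D_v(a)=\sum_{e\ni v}f_{e,v}(a)-h_v,\qquad D_e(a,b)=-f_{e,u}(a)-f_{e,v}(b)-h_e\quad(e=uv).$$

For every $z\ge0$,

$$\langle D(f,h),z\rangle=\sum_{e}\sum_{v\in e}\langle f_{e,v},z_v-z_{e\to v}\rangle-\sum_ih_i\|z_i\|_1. \tag{5}$$

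**Definition 1** *A certificate is a vector $s=\theta+D(f,h)\ge0$, stored together with $(f,h)$. Its value is $L(s)=\sum_i h_i$. For $0<\eta\le1$ it is $\eta$-separated if, for every $e$, any two distinct entries in a line of $s_e$ sum to at least $\eta w_e$. It is normalized if $s_e\le4w_e$ for every $e$.*

Separation will be our smoothing, and $\eta$ its parameter. By (5), every $\mu\in\mathcal L(\mathcal G)$ satisfies

$$E(\mu)-L(s)=\langle s,\mu\rangle\ge0, \tag{6}$$

so $\langle s,\mu\rangle$ is a duality gap.

A certificate also gives a dual point for any chain decomposition. If $v$ lies in $n_v$ chains, assign to it in chain $c$ the potential $(s_v+h_v)/n_v-\sum_{e\in c,\,e\ni v}f_{e,v}$. These potentials sum to $\theta_v$. The energy of $c$ becomes $\sum_{v\in c}(s_v+h_v)/n_v+\sum_{e\in c}(s_e+h_e)$, whence $U(\lambda)\ge L(s)$.

**Lemma 2** *An $\eta$-separated certificate can be normalized in one pass, preserving its value and its separation.*

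**Proof.** If the minimum of a row of $s_e$ exceeds $w_e$, subtract the excess from the row and add it to the corresponding node entry. Then do the same for columns. Changed edge entries remain at least $w_e$, so separation is preserved.

Now every line contains an entry at most $w_e$. Given $(a,b)$, choose such entries $(a,b')$ and $(a',b)$. The expression $s_e(a,b)+s_e(a',b')-s_e(a,b')-s_e(a',b)$ equals the same expression for $\theta_e$, which is at most $2w_e$. Hence $s_e(a,b)\le4w_e$. □

**Congestion Approximators.** For a set $C$ of nodes of an undirected network, let $\operatorname{cap}(C)$ be the total capacity of the links leaving $C$. For a vector $r$, let $r(C)=\sum_{j\in C}r_j$. A family of sets is *laminar* if any two members are nested or disjoint.

**Theorem 1 ([13], [12, Thm. 3.3, Cor. 3.4]; see also [9])** *Consider a connected undirected network with $n$ links and capacity ratio at most $W$. In time $n\operatorname{polylog}(nW)$ one can construct, with high probability, a laminar family $\mathcal C$ with the following properties.*

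*(i) Each node belongs to at most $\operatorname{polylog}(nW)$ sets.*

*(ii) If $r$ sums to zero and $|r(C)|\le\nu\operatorname{cap}(C)$ for all $C\in\mathcal C$, then some flow with net inflows $r$ carries at most $\alpha\nu$ times the capacity on each link. Here $\alpha\ge1$ is a known bound of order $\operatorname{polylog}(nW)$.*

*Such a flow can be found, with high probability, in the same time.*

Given a node $o$, we may replace the sets containing $o$ by their complements. This preserves laminarity and both properties. We may thus assume that $\mathcal C$ consists of nonempty sets avoiding $o$ and includes all other nodes as singletons.

We also need a standard dynamic program, cf. [6].

**Lemma 3** *Let each $C\in\mathcal C$ carry a convex quadratic or linear function of $q(C)$ and a compact interval constraint on $q(C)$. If the constraints are feasible, then a minimizer $q$ of the sum and its Lagrange multipliers can be computed in time $n\operatorname{polylog}(nW)$.*

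**Proof.** Let $F_C(t)$ be the minimum of the terms belonging to subsets of $C$, given $q(C)=t$. It is the term of $C$, restricted to its interval, plus the infimal convolution of the functions of its children.

The graph of $\partial F_C$ is a monotone polygonal curve. Infimal convolution adds such curves horizontally, and addition of functions adds them vertically. The curve of $C$ therefore has $O(|C|)$ pieces and is obtained by sorting the breakpoints of its children. Starting from a zero subgradient at each maximal set, a top-down pass reverses these additions and recovers $q$ and the multipliers. Property (i) bounds the total work. □

## 3 LOWER AND UPPER BOUNDS ESTIMATION

This section proves the following statement.

**Theorem 2** *Let $s$ be a normalized $\eta$-separated certificate and let $\mu\in\mathcal L(\mathcal G)$. Suppose that $g=\langle s,\mu\rangle$ satisfies $\varepsilon\le g\le2\sum_e w_e$, and let $0<\beta\le1/16$. In $\tilde O(1/(\beta\eta))$ expected passes one can compute a normalized $(1-\beta)\eta$-separated certificate $s'$ and a point $\mu'\in\mathcal L(\mathcal G)$ with*

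$$\langle s',\mu'\rangle\le g/4+\eta\,\Xi(\mu'). \tag{7}$$

### 3.1 AN AUXILIARY SADDLE POINT PROBLEM

We assign to each factor its share of the duality gap, slightly enlarged to make it positive:

$$\omega_i=\langle s_i,\mu_i\rangle+\min\{g/|\mathcal F|,\ \min_e w_e\}.$$

Then $\sum_i\omega_i\le2g$ and $\omega_e\le5w_e$.

**The Network.** Call an entry *critical* if it is a node entry, or an entry of an edge $e$ with $s_e(a,b)<\eta w_e/2$. By separation, each line contains at most one critical entry. Let $\mathcal Z$ be the set of critical entries. We build a network on $\mathcal Z\cup\{o\}$ with two kinds of links.

- Each variable $f_{e,v}(a)$ gives a *message link* of capacity $w_e$. It joins $(v,a)$ to the critical entry in the corresponding line of $e$, or to $o$ if that line has none.
- Each critical entry of factor $i$ is joined to $o$ by a *ground link* of capacity $\omega_i$.

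The network is connected and has $O(N)$ links. On $\mathcal Z$, the vector $D(f,0)$ is exactly the net inflow of $f$, viewed as a flow on the message links. Let $\mathcal C$ be the family of subsets of $\mathcal Z$ given by Theorem 1.

**The Constraints.** Let $Y$ be the set of triples $y=(f,h,q)$, with $q\in\mathbb R^{\mathcal Z}$, such that

$$|f_{e,v}(a)|\le5w_e,\quad 0\le h_i\le\omega_i,\quad q\le s|_{\mathcal Z},\quad |q(C)|\le5\operatorname{cap}(C)\ \ (C\in\mathcal C).$$

Here $(f,h)$ is an update of the certificate, and $q$ represents the slack that it consumes. Links inside a set cancel, so on $Y$ we have

$$|D(f,h)(C)|\le5\operatorname{cap}(C). \tag{8}$$

We would like all of the following affine functions to be nonnegative:

$$\begin{aligned}
\ell_{C,\pm}(y)&=\pm\,(q+D(f,h))(C)/\operatorname{cap}(C), && C\in\mathcal C,\\
\ell_j(y)&=(s+D(f,h))_j/w_e, && j\text{ an entry of an edge }e,\\
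\ell_{jj'}(y)&=\ell_j(y)+\ell_{j'}(y)-\eta, &&\{j,j'\}\text{ two entries in a line}.
\end{aligned}$$

Add the zero function to this list and index it by $k$. Note that $0\in Y$ and $0\le\ell_k(0)\le8$ for all $k$. For a probability vector $p$ define

$$P(p,y)=\sum_ih_i+R\sum_kp_k\ell_k(y),\qquad R=\frac{30\,\alpha g}{\beta\eta}.$$

In Section 3.4 we compute $\bar p$ and $\bar y=(\bar f,\bar h,\bar q)\in Y$ with

$$\max_{y\in Y}P(\bar p,y)\le\min_pP(p,\bar y)+g/16=\sum_i\bar h_i-R\nu+g/16, \tag{9}$$

where $\nu=-\min_k\ell_k(\bar y)\ge0$. We first show how (9) yields both bounds.

### 3.2 THE LOWER BOUND

The left side of (9) is at least $P(\bar p,0)\ge0$. Hence $R\nu\le3g$, that is,

$$5\alpha\nu\le\beta\eta/2. \tag{10}$$

The residual $r=\bar q+D(\bar f,\bar h)|_{\mathcal Z}$ satisfies $|r(C)|\le\nu\operatorname{cap}(C)$ for all $C\in\mathcal C$. Use Theorem 1 to route $-r$, balancing it at $o$, and let $f'$ be the flow on the message links. Then $|f'_{e,v}(a)|\le\alpha\nu w_e$. The remainder is carried by ground links, so each critical entry $j$ of factor $i$ satisfies

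$$|r_j+D(f',0)_j|\le\alpha\nu\omega_i.$$

Put $\tilde s=s+D(\bar f+f',\ \bar h-\alpha\nu\omega)$. Since $s\ge\bar q$ on $\mathcal Z$, all critical entries of $\tilde s$ are nonnegative.

The correction $f'$ changes an edge entry by at most $2\alpha\nu w_e$, and lowering $\bar h$ only increases entries. By (10), every entry of $\tilde s_e$ is therefore at least $-\beta\eta w_e/2$. Likewise, any two entries in a line sum to at least $(1-\beta/2)\eta w_e$.

Now set

$$s'=(1-\beta)\tilde s+\beta s.$$

Its critical entries are nonnegative. The other entries are nonnegative because there $s_e\ge\eta w_e/2$. Thus $s'$ is a $(1-\beta)\eta$-separated certificate, which we normalize by Lemma 2. From $\sum_i\bar h_i\le\sum_i\omega_i\le2g$ and $\alpha\nu\le\beta/10$ we get

$$L(s')-L(s)=(1-\beta)\sum_i(\bar h_i-\alpha\nu\omega_i)\ge\sum_i\bar h_i-3\beta g. \tag{11}$$

### 3.3 THE UPPER BOUND

**The Smoothed Primal Objective.** For a nonnegative edge table $z$, let $\chi(z)=\min_\sigma\langle\sigma,z\rangle$. The minimum is over tables $\sigma$ with values in $[0,1]$ in which any two entries in a line sum to at least one. The function $\chi$ is concave, positively homogeneous, nonnegative, nondecreasing and $1$-Lipschitz in $\ell_1$. The indicator of the complement of a matching is an admissible $\sigma$, so $\chi\le\xi$ on probability tables. Define

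$$\psi_v(z)=\langle s_v,z\rangle,\qquad\psi_e(z)=\langle s_e,z\rangle-\eta w_e\chi(z).$$

These functions are sublinear on nonnegative tables, and $\psi_i(\mu_i)\le\omega_i$. They are also nonnegative, because $\sigma=\min\{1,s_e/(\eta w_e)\}$ is admissible. We construct $\mu'\in\mathcal L(\mathcal G)$ such that

$$\sum_i\psi_i(\mu'_i)\le\max_{y\in Y}P(\bar p,y). \tag{12}$$

**Nonnegative Estimate.** For entries $j,j'$ of an edge $e$, put

$$\pi_j=\frac R{w_e}\Big(\bar p_j+\sum_{j'}\bar p_{jj'}\Big),\qquad \kappa_e=\frac R{w_e}\sum_{\{j,j'\}}\bar p_{jj'},\qquad \zeta=R\sum_{C}\frac{\bar p_{C,+}-\bar p_{C,-}}{\operatorname{cap}(C)}\mathbf 1_C.$$

Vectors are extended by zero where they are undefined. Every admissible $\sigma$ satisfies $\langle\sigma,\pi_e\rangle\ge\kappa_e$, so $\chi(\pi_e)\ge\kappa_e$. Moreover,

$$P(\bar p,y)=\sum_ih_i+\langle q+D(f,h),\zeta\rangle+\langle s+D(f,h),\pi\rangle-\eta\sum_ew_e\kappa_e.$$

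Maximize $\langle q,\zeta\rangle$ over the $q$ allowed in $Y$. By linear programming duality, the multipliers from Lemma 3 give $\zeta=\zeta'+\sum_Ct_C\mathbf 1_C$ with $\zeta'\ge0$ and

$$\max_q\langle q,\zeta\rangle=\langle s,\zeta'\rangle+5\sum_C|t_C|\operatorname{cap}(C).$$

By (8), the last term is at least $\langle D(f,h),\zeta'-\zeta\rangle$.

Let $z=\zeta'+\pi\ge0$, so that $\chi(z_e)\ge\kappa_e$. Maximizing over $f$ and $h$ with the help of (5) yields

$$\max_{y\in Y}P(\bar p,y)\ge\sum_i\Big[\psi_i(z_i)+\omega_i(1-\|z_i\|_1)_+\Big]+5\sum_e\sum_{v\in e}w_e\|z_v-z_{e\to v}\|_1. \tag{13}$$

**Feasible Estimate.** We first turn each $z_i$ into a probability table, taking any missing mass from the old primal point:

$$\tilde z_i=\frac{z_i}{\max\{1,\|z_i\|_1\}}+(1-\|z_i\|_1)_+\,\mu_i.$$

By sublinearity and nonnegativity, $\psi_i(\tilde z_i)$ is at most the $i$-th bracket in (13).

The map $z_i\mapsto\tilde z_i$ commutes with marginalization, since $\mu\in\mathcal L(\mathcal G)$. It is continuous, and its derivative has $\ell_1$ operator norm at most $2$ on both sides of $\|z_i\|_1=1$. Therefore

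$$\|\tilde z_v-\tilde z_{e\to v}\|_1\le2\|z_v-z_{e\to v}\|_1.$$

Set $\mu'_v=\tilde z_v$, and obtain $\mu'_e$ from $\tilde z_e$ by the rounding of [1]. That is, scale down the rows whose sums exceed the required marginal, and then the columns. Finally add the outer product of the two deficit vectors, divided by the total deficit $\delta_e$ if it is positive. The result has the required marginals, and

$$\delta_e\le\tfrac12\sum_{v\in e}\|\tilde z_v-\tilde z_{e\to v}\|_1\le\sum_{v\in e}\|z_v-z_{e\to v}\|_1.$$

Removing mass $\delta_e$ raises $\psi_e$ by at most $\eta w_e\delta_e$. Adding it raises $\psi_e$ by at most $4w_e\delta_e$, because $s$ is normalized. The last term of (13) covers both changes, which proves (12).

From (12), (9) and $\chi\le\xi$ we obtain

$$\langle s,\mu'\rangle\le\sum_i\bar h_i+g/16+\eta\,\Xi(\mu').$$

By (6), $\langle s',\mu'\rangle=\langle s,\mu'\rangle-(L(s')-L(s))$. Inserting (11) and $\beta\le1/16$ gives (7).

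### 3.4 SOLVING THE SADDLE POINT PROBLEM

It remains to obtain (9). The next lemma is a variant of Sherman's method [19], see also [3], with an optimistic step as in [14]. We include a proof because our domain is not a box. Squares of vectors and absolute values of matrices are taken entrywise.

**Lemma 4** *Let $Y$ be a compact convex subset of the cube $\|y\|_\infty\le1$ that contains $0$. Let $\Phi(p,y)=\langle d,y\rangle+\langle p,c+Ay\rangle$, where $p$ ranges over probability vectors of length $n$, $\|c\|_\infty\le1$, and the rows of $|A|$ sum to at most one.*

*Start with $p^0$ uniform, $y^0=0$ and $\gamma^0=0$. Writing $l^t=c+Ay^t$ and $\varphi^t=|A|(y^t)^2$, iterate*

$$\begin{aligned}
p^t&\propto p^{t-1}\exp\big(-(l^{t-1}+\gamma^{t-1})/44\big),\\
y^t&\in\arg\max_{y\in Y}\Big\{\sum_{\tau=1}^t\Phi(p^\tau,y)-\langle p^t,|A|y^2\rangle\Big\},\\
\gamma^t&=l^t-l^{t-1}+\varphi^t-\varphi^{t-1}.
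\end{aligned} \tag{14}$$

*Then the averages over $t=1,\dots,T$ satisfy $\max_y\Phi(\bar p,y)-\min_p\Phi(p,\bar y)\le(44\log n+8)/T$.*

**Proof.** A dot denotes a backward difference, for example $\dot y^t=y^t-y^{t-1}$. Put

$$Q_t=\langle p^{t-1},|A|(\dot y^t)^2\rangle,\qquad K_t=\mathrm{KL}(p^t\|p^{t-1}).$$

Entrywise we have $0\le\varphi^t\le1$, $|l^t|\le2$ and $|\gamma^t|\le3$.

Let $M_t$ be the maximum in (14), with $M_0=0$ attained at $y^0$. The objective of step $t-1$ is a concave quadratic maximized at $y^{t-1}$, so its value at $y^t$ is at most $M_{t-1}-Q_t$. Hence

$$M_t-M_{t-1}\le\Phi(p^t,y^t)-\langle\dot p^t,\varphi^t\rangle-Q_t.$$

For every $y\in Y$ we have $M_T\ge\sum_t\Phi(p^t,y)-1$. Summation by parts now gives

$$\sum_t\big[\Phi(p^t,y)-\Phi(p^t,y^t)\big]\le1+\sum_t\big[\langle p^{t-1},\dot\varphi^t\rangle-Q_t\big]. \tag{15}$$

For every probability vector $p$, the update of $p^t$ implies

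$$\langle l^{t-1}+\gamma^{t-1},p^t-p\rangle=44\big[\mathrm{KL}(p\|p^{t-1})-\mathrm{KL}(p\|p^t)-K_t\big].$$

Substitute $l^{t-1}+\gamma^{t-1}=l^t+\dot\varphi^t-\dot\gamma^t$ and sum by parts. Since $\langle\varphi^T,p\rangle\le1$ and $\langle\gamma^T,p^T-p\rangle\le6$, we get

$$\sum_t\big[\Phi(p^t,y^t)-\Phi(p,y^t)\big]\le44\log n+7-\sum_t\big[\langle p^t,\dot\varphi^t\rangle+44K_t\big]-\sum_{t<T}\langle\gamma^t,\dot p^{t+1}\rangle. \tag{16}$$

Consecutive vectors $p^t$ differ entrywise by a factor of at most $e^{10/44}<2$. Taylor's formula gives $K_t\ge\sum_k(\dot p_k^t)^2/(2\max\{p_k^t,p_k^{t-1}\})$. Thus

$$\sum_k(\dot p^t_k)^2/p^{t-1}_k\le4K_t,\qquad\sum_k(\dot p^{t+1}_k)^2/p^{t-1}_k\le8K_{t+1}.$$

By Cauchy–Schwarz, $(\dot l^t)^2\le|A|(\dot y^t)^2$ and $(\dot\varphi^t)^2\le4|A|(\dot y^t)^2$ entrywise. A second application gives

$$|\langle\dot\varphi^t,\dot p^t\rangle|\le4\sqrt{Q_tK_t}\le Q_t/2+8K_t,$$

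$$|\langle\gamma^t,\dot p^{t+1}\rangle|\le3\sqrt{8Q_tK_{t+1}}\le Q_t/2+36K_{t+1}.$$

The right sides of (15) and (16) therefore add up to at most $44\log n+8$. The claim follows because $\Phi$ is affine in each argument. □

**Number of Iterations.** As coordinates of $y$ we take $f_{e,v}(a)/(5w_e)$, $h_i/\omega_i$ and $q(C)/(5\operatorname{cap}(C))$ for $C\in\mathcal C$. In these coordinates the absolute coefficients of $\ell_{C,\pm}$, $\ell_j$ and $\ell_{jj'}$ sum to at most $10$, $15$ and $30$, respectively. Lemma 4 thus applies to $\Phi=P/(30R)$ with $n=O(N^2)$. It yields (9) after

$$T=O\big(R\log N/g\big)=O\big(\alpha\log N/(\beta\eta)\big)$$

iterations.

**Cost of an Iteration.** The maximization in (14) splits into scalar problems for $f$ and $h$, and an instance of Lemma 3 for $q$. The functions $\ell_{C,\pm}$ and $\ell_j$ have $\tilde O(N)$ nonzero coefficients in total.

The pairs need not be listed. All coefficients of the $\ell_j$ are nonpositive, so in both $A$ and $|A|$ the row of a pair is the sum of the rows of its entries. Hence $p^t_{jj'}$ equals $p^t_jp^t_{j'}$ times a factor common to all pairs. The normalization of $p^t$ and the sums $\sum_{j'}p^t_{jj'}$ can therefore be computed from line sums in $O(N)$ operations. They are all that is needed for $A^\top p^t$, $|A|^\top p^t$ and $\pi$.

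An iteration thus costs $\tilde O(1)$ passes, and so do the constructions of Sections 3.2 and 3.3. The properties we use from the randomized Theorem 1 are the depth of $\mathcal C$ and the congestion of one flow. Both can be checked, and on failure the procedure is repeated. This completes the proof of Theorem 2. □

## 4 SMOOTHING SCHEDULING

Inequality (7) gives a simple test for whether there is too much smoothing. If one application of Theorem 2 fails to halve the duality gap, then its output has a large ambiguity relative to its energy excess. Only in that case do we halve $\eta$.

---

**Algorithm 1** Diminishing separation.

- Given: target precision $\varepsilon<G:=2\sum_ew_e$.
- Initialize: $J=\lceil\log_2(G/\varepsilon)\rceil$, $\beta=1/(16J)$, $\eta=1$, $s_v=\theta_v-\min\theta_v$ and $s_e=\theta_e-\min\theta_e+w_e$. Let $\mu$ be the indicator vector of a labeling that minimizes every unary potential.
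- Iterate:
  1. **If** $\langle s,\mu\rangle\le\varepsilon$, **return** $(s,\mu)$.
  2. Compute $(s',\mu')$ by Theorem 2.
  3. **If** $\langle s',\mu'\rangle\le\langle s,\mu\rangle/2$, set $(s,\mu):=(s',\mu')$ and $\eta:=(1-\beta)\eta$.
  4. **Otherwise** set $\eta:=\eta/2$.

---

The initial gap is at most $G$, so for $\varepsilon\ge G$ the initial pair already suffices.

**Theorem 3** *For every graph and all finite potentials, Algorithm 1 returns $\mu\in\mathcal L(\mathcal G)$ and a certificate $s$ with $E(\mu)-L(s)\le\varepsilon$ after*

$$\tilde O(1+\Xi_\varepsilon/\varepsilon)$$

*expected passes. In particular, if $\Delta^*(\rho)\le\varepsilon$ for some chain decomposition and some $\rho>0$, then the expected number of passes is*

$$\tilde O(1+w/\rho).$$

**Proof.** The certificate is always normalized and $\eta$-separated, and the gap never increases. So Theorem 2 applies at every iteration. The update in step 3 occurs at most $J$ times. Together these updates multiply $\eta$ by at least $(1-\beta)^J\ge15/16$.

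Suppose step 4 is executed, and write $g=\langle s,\mu\rangle>\varepsilon$ and $g'=\langle s',\mu'\rangle>g/2$. By (7),

$$\eta\,\Xi(\mu')\ge g'-g/4>g'/2.$$

On the other hand, $E(\mu')\le E^*+2g'$ and $2g'>\varepsilon$, so (4) gives $\Xi(\mu')\le2g'\Xi_\varepsilon/\varepsilon$. Hence $\eta$ is halved only while $1/\eta<4\Xi_\varepsilon/\varepsilon$. Throughout the run we therefore have

$$1/\eta\le\tfrac{16}{15}\max\{1,\ 8\,\Xi_\varepsilon/\varepsilon\}.$$

Since $\Xi_\varepsilon\le G/2$, step 4 is executed at most $J+2$ times. There are thus $O(J)$ applications of Theorem 2, each costing $\tilde O(J(1+\Xi_\varepsilon/\varepsilon))$ passes. This proves the first bound, and Lemma 1 gives the second. □

## 5 EXAMPLES

In each of the following classes the number of passes depends only polylogarithmically on the size of the model. The algorithm is not told which structure is present.

**Few Undecided Nodes.** Let the graph have maximum degree $d$. Suppose that some certificate with $L(s)=E^*$ has, at all but $k$ nodes, at most one label with $s_v(a)<\tau$. By (6), every $\varepsilon$-optimal $\mu$ satisfies $\sum_v(1-\max\mu_v)\le k+\varepsilon/\tau$. A single entry is a matching, so $\xi(\mu_{uv})\le(1-\max\mu_u)+(1-\max\mu_v)$. The number of passes is therefore

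$$\tilde O\big(1+dw\,(k/\varepsilon+1/\tau)\big).$$

**Stable Optimal Value.** Suppose there are matchings $M_e$ such that lowering all edge entries outside $M_e$ by $\tau w_e$ leaves $E^*$ unchanged. Then $E(\mu)-\tau\,\Xi(\mu)\ge E^*$ on $\mathcal L(\mathcal G)$, so $\Xi_\varepsilon\le\varepsilon/\tau$. Any precision is reached in $\tilde O(1+1/\tau)$ passes, with only polylogarithmic dependence on $1/\varepsilon$.

This condition needs no margin at individual nodes. Relabeling a region may cost an amount proportional to its boundary, and the optimum may be fractional.

**Relative Precision.** Suppose all potentials are nonnegative and, on each edge, all entries outside some matching are at least $w_e/\kappa$. This covers Potts, truncated linear and truncated quadratic potentials, as well as binary couplings of mixed signs. Then $\Xi(\mu)\le\kappa E(\mu)$. For $E^*>0$ and $0<\delta\le1$, precision $\varepsilon=\delta E^*$ costs $\tilde O(1+\kappa/\delta)$ passes. For two labels and Potts potentials this recovers the rate of Sherman's minimum cut algorithm [19].

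## 6 CONCLUSIONS

Any precision that chain smoothing permits at temperature $\rho$ can be reached and certified in $\tilde O(1+w/\rho)$ passes. The full benefit of an ideal adaptive temperature is thus available for every pairwise model, and the duality gap suffices to find it.

The result has limits. It gives no rate for S-TRWS itself, and Lemma 1 uses chains rather than general trees. The logarithmic factors inherited from Theorem 1 are large, and we make no claim about practical speed. Finally, a very large potential still enters the bound linearly if its edge is ambiguous. The difficulty with such potentials reported in [17] therefore remains open on those edges.
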